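# Layered Composite Coding and the Capacity Region for Distributed Index Coding on Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region is established for every distributed index coding problem in which each server stores an interval of the $n$ messages and each receiver knows the other messages in a cyclic interval around its own. The interval lengths and link capacities are arbitrary, and the region is given by a linear program of polynomial size. It is achieved by composite coding with an unrestricted number of random binning layers. For arbitrary problems, the rates attainable by this family of schemes are characterized exactly by one linear program of size $2^{O(n)}$. Finally, each additional layer gains a polynomial factor on some single-server problems. On one family the unrestricted scheme achieves symmetric rate $n^{-o(1)}$, whereas two and three layers achieve at most $n^{-1/3+o(1)}$ and $n^{-1/4+o(1)}$.

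## I. Introduction

In index coding [1], a server broadcasts to receivers that already know some of the messages. In its distributed form [2], [3], the messages are spread over several servers. The main general-purpose inner bound is composite coding [4], which uses two layers of random binning. It achieves the capacity region of all distributed problems with three messages [3]. Liu, Sadeghi, Arbabjolfaei, and Kim [5] introduced enhanced and fractional versions and found the sum-capacity of 213 of the 218 four-message problems with equal link capacities. Cooperative versions followed [6], [7], and [7] settled the other five problems. A third layer was added in [8] and shown to help on a seven-message example.

This paper asks how far that method can go, and which problems of unbounded size it solves. There are three results.

- **A capacity theorem (Theorem 3).** We determine the whole capacity region when the servers store intervals and the side information consists of cyclic neighborhoods of arbitrary, receiver-dependent extent. The closest earlier result we know is due to Maleki, Cadambe, and Jafar [9], who found the symmetric capacity for one server and identical neighborhoods. The chordal networks of [10] form a different class, in which the interference pattern is restricted.
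- **The limit of composite coding (Theorems 1 and 2).** For every problem, one linear program (LP) describes exactly what layered random binning can achieve, over all architectures and decoders. Its region contains those of [3]–[8]. Its size is singly exponential, while that of the fractional scheme in [5] is doubly exponential.
- **A hierarchy (Theorems 4 and 5).** For every fixed $L\ge2$, there are single-server problems on which $L$ layers improve the symmetric rate of $L-1$ layers by a factor of at least $n^{1/(L(L+1))-o(1)}$.

We write $[a,b]$ for an interval of integers, empty if $b<a$, and $[n]=[1,n]$. For a tuple $X$, $X(K)$ is the subtuple indexed by $K$. For rates $c_v$, $c(U)=\sum_{v\in U}c_v$.

## II. System Model and Problem Setup

We use the model of [5], [7]. The messages $X_1,\dots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Server $J\subseteq[n]$ broadcasts an $r_J$-bit function $Y_J$ of $X(J)$ over a link of capacity $C_J$. It is *active* if $C_J>0$. Receiver $i$ estimates $X_i$ from $Y=(Y_J)_J$ and $X(A_i)$, where $i\notin A_i$. Its interfering messages are $B_i=[n]\setminus(A_i\cup\{i\})$.

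A tuple $\mathbf R$ is achievable if, for every $\epsilon>0$, some code and positive integer $r$ satisfy $t_i\ge rR_i$ and $r_J\le rC_J$ with error probability at most $\epsilon$. The capacity region $\mathscr C$ is the closure of the set of achievable tuples. For $\epsilon\le1/2$, Fano's inequality gives
$$\tfrac1r I(X_i;Y\mid X(A_i))\ge(1-\epsilon)R_i-h(\epsilon),\tag{1}$$
where $h$ is the binary entropy function.

## III. Layered Composite Coding

### A. Binning Networks and the Existing Schemes

**Definition 1.** A *binning network* is a finite directed acyclic graph on a node set $V$, with a rate $c_v>0$ at each node and the following distinguished nodes.

1. The *sources* have no incoming edges and are partitioned into sets $V_1,\dots,V_n$. Put $V(K)=\bigcup_{j\in K}V_j$.
2. The *outputs* are non-source nodes with no outgoing edges. Each is assigned to a server $J$ such that all sources that reach it lie in $V(J)$. The outputs assigned to $J$ have total rate at most $C_J$.

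The rate tuple of the network is $R_i=c(V_i)$. Its *depth* is the largest number of edges on a source–output path.

At block length $r$, node $v$ carries $\lfloor rc_v\rfloor$ bits. The sources in $V_i$ carry the parts of message $i$. Every other node carries a uniformly random function of the values of its in-neighbors, and these functions are drawn independently. Each server broadcasts its outputs.

The network is *reliable* if the error probability of optimal decoding, averaged over the functions, tends to zero as $r\to\infty$. Let $\mathscr R_L$ be the closure of the set of rate tuples of reliable networks of depth at most $L$. Define $\mathscr R_\infty$ likewise with no bound on the depth. Clearly $\mathscr R_\infty\subseteq\mathscr C$.

In [4], the messages feed composite indices, which feed one output. The schemes in [5] split the messages and use separate indices for each decoding choice and server group. Those in [6], [7] let one index feed several servers. Time sharing corresponds to a disjoint union of networks. Hence the composite coding regions of [3]–[7] lie in $\mathscr R_2$, and the three-layer region of [8] lies in $\mathscr R_3$.

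### B. The Exact Decoding Condition

A *flow* assigns nonnegative weights to paths that end at outputs, so that the paths containing any node $v$ have total weight at most $c_v$. Single-node paths are allowed. A set $D$ is *linked* if there is a flow in which all paths start in $D$ and those starting at each $v\in D$ have total weight $c_v$. Such paths meet $D$ only at their first nodes.

A set $Z$ *blocks* $U$ if every path from $U$ to an output contains a node of $Z$. By the max-flow min-cut theorem, the largest flow from $U$ has value $f(U)=\min\{c(Z):Z\text{ blocks }U\}$.

**Definition 2.** A network is *admissible* if, for every $i$, some set $Z_i$ disjoint from $V_i$ blocks $V(B_i)$ and $D_i=Z_i\cup V_i$ is linked.

The set $D_i$ generalizes the decoding set of [4], [5]. It may contain indices from any layer.

**Theorem 1.** For $1\le L\le\infty$, $\mathscr R_L$ is the closure of the set of rate tuples of admissible networks of depth at most $L$.

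*Proof.* As in [11], both directions use a union bound over the set of nodes at which two evaluations differ.

Suppose that a network is reliable, and put $U=V(B_i)$. Let $\Phi$ denote its random functions. Since $Y$ is determined by $\Phi$, $X(A_i)$, and the values on any set blocking $U\cup V_i$,
$$H(Y\mid X(A_i),\Phi)\le rf(U\cup V_i).$$

Now resample the sources in $U$, and call the new output $Y'$. Let $\Delta$ be the set of nodes whose values change. Let $T$ consist of the nodes outside $\Delta$ that lie in $U$ or have an in-neighbor in $\Delta$. If $Y=Y'$, then $T$ blocks $U$. Exposing the nodes in topological order shows that a given $\Delta$ occurs with probability at most $\prod_{v\in T}2^{-\lfloor rc_v\rfloor}$. Thus $\mathsf P\{Y=Y'\}\le4^{|V|}2^{-rf(U)}$, and Jensen's inequality gives
$$H(Y\mid X(A_i\cup\{i\}),\Phi)\ge-\log_2\mathsf P\{Y=Y'\}\ge rf(U)-2|V|.$$

By Fano's inequality, $f(U\cup V_i)\ge f(U)+R_i$. A maximum flow from $U\cup V_i$ therefore sends exactly $f(U)$ from $U$ and $R_i$ from $V_i$. Let $Z_i$ be a minimum blocking set for $U$. The paths from $U$ saturate it. Deleting their initial segments shows that $Z_i\cup V_i$ is linked.

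Conversely, take an admissible network. Number its nodes topologically by $p(v)\in[|V|]$, and replace $c_v$ by $c'_v=c_v(1+\delta)^{p(v)-|V|}\le c_v$, where $\delta>0$. We show that the new network is reliable.

Consider the nodes that have a path to an output avoiding $D_i$ after its first node. The only sources among them outside $D_i$ lie in $V(A_i)$. Receiver $i$ can therefore evaluate all these nodes from any candidate assignment of values to $D_i$. It looks for the unique candidate that reproduces $Y$.

Condition on the true values of all nodes. This reveals each random function at one argument only. Fix a candidate that is wrong exactly on $U\subseteq D_i$, $U\ne\emptyset$. Let $\Delta$ be the set of evaluated nodes with wrong values. Let $T$ be the set of evaluated nodes outside $D_i\cup\Delta$ with an in-neighbor in $\Delta$.

If the candidate reproduces $Y$, each path from $U$ in the linking flow meets $T$ at a later node. Hence $c'(T)\ge(1+\delta)c'(U)$. As above, the candidate reproduces $Y$ with probability at most $4^{|V|}2^{-r(1+\delta)c'(U)}$. There are at most $2^{rc'(U)}$ such candidates, so the error probability vanishes. Let $\delta\to0$. ∎

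**Remark 1.** The same rates are approached by zero-error linear codes, by the argument of [12]. Approximate the rates by rationals, scale them to integers, and replace each random function by a matrix of indeterminates. Given the side information, $Y$ is an affine function of the values on $D_i$. An integral flow supplies matrices that make this function injective, so one of its maximal minors is a nonzero polynomial. Over a large field these $n$ minors can be made nonzero together. In particular, the scheme shares the known limitations of linear codes [9], and we do not claim that $\mathscr R_\infty=\mathscr C$ in general.

### C. One Linear Program for All Depths

The idea is to classify an index by the messages on which it depends and by the receivers that recover it. In this subsection, assume that every message is stored at an active server. Any other message has rate zero and can be deleted.

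A *pool* is a pair $p=(K(p),T(p))$, where $K(p)$ is a nonempty subset of an active server and $T(p)\subseteq[n]$. Message $j$ enters at the pool $\sigma_j=(\{j\},\{i:j\notin B_i\})$. There is a *pipe* $p\to q$ whenever $K(p)\subseteq K(q)$, and a pipe $p\to J$ whenever $J$ is active and $K(p)\subseteq J$.

**Theorem 2.** A tuple $\mathbf R\ge0$ lies in $\mathscr R_\infty$ if and only if there are numbers $0\le F_{i,e}\le S_e$, for all pipes $e$ and receivers $i$, such that
$$\sum_pS_{p\to J}\le C_J\quad\text{for active }J,\tag{2}$$
$$F_{i,p\to q}=\begin{cases}0,& i\notin T(q),\\ S_{p\to q},& i\in T(q)\setminus T(p),\end{cases}\tag{3}$$
$$\sum_{e\text{ leaving }q}F_{i,e}=\sum_{e\text{ entering }q}F_{i,e}+R_i\mathbf 1\{q=\sigma_i\}\quad\text{for }i\in T(q).\tag{4}$$
This LP has $O(n16^n)$ variables and constraints.

*Proof.* For necessity, we merge nodes that lie on the same sides of the relevant cuts, as in [13]. Take an admissible network. Delete the nodes on no source–output path, and make each $Z_i$ inclusion-minimal.

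Let $K(v)$ be the set of messages that reach $v$. Put $i\in T^-(v)$ if every path from $V(B_i)$ to $v$ meets $Z_i$ strictly before $v$. Put $i\in T^+(v)$ if every such path meets $Z_i$ at or before $v$. Map the network to pipes as follows, adding rates when images coincide.

- A non-output node $v$ gives $(K(v),T^-(v))\to(K(v),T^+(v))$ with rate $c_v$.
- An output $v$ of server $J$ gives $(K(v),T^-(v))\to J$ with rate $c_v$.
- An edge $u\to v$ gives $(K(u),T^+(u))\to(K(v),T^-(v))$ with rate $c_u$.

Then (2) holds. Let $F_{i,\cdot}$ be the image of the flow linking $D_i$.

By minimality, $i\in T^+(v)\setminus T^-(v)$ exactly when $v\in Z_i$. Also $T^-(v)\subseteq T^+(u)$ on every edge $u\to v$. So a pipe that enters the pools with $i\in T$ from outside comes only from nodes of $Z_i$, which are saturated. Any node $v\notin Z_i$ on a flow path reaches an output while avoiding $Z_i$, so $i\in T^-(v)$. This proves (3). The image of each flow path starts at $\sigma_i$, with total weight $R_i$, or at a pool with $i\notin T$. This proves (4). The LP region is closed, so it contains $\mathscr R_\infty$.

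For sufficiency, the pipes may form cycles, so we unfold them over $m$ stages, as in [11]. Create sources $(j,t)$ of rate $R_j/m$ for $0\le t<m$, and nodes $(e,t)$ of rate $S_e/m$ for $1\le t\le m$. Omit nodes of rate zero. Join $(j,t)$ to $(e,t+1)$ if $e$ leaves $\sigma_j$. Join $(e,t)$ to $(e',t+1)$ if $e$ enters the pool that $e'$ leaves.

Server $J$ broadcasts all nodes $(p\to J,t)$. Each final node $(p\to q,m)$ is broadcast by an active server containing $K(p)$. The extra load is $O(1/m)$, and scaling all rates by $1-O(1/m)$ absorbs it.

Let $Z_i$ consist of the nodes $(e,t)$ such that $e$ leaves a pool with $i\notin T$, and either $e$ enters a pool with $i\in T$ or $(e,t)$ is an output. This set blocks $V(B_i)$.

Inject flow at full rate at $Z_i\cup V_i$. At each pool with $i\in T$, divide the arriving flow among the outgoing pipes in proportion to $F_{i,e}$. By (3), it stays among such pools until it is broadcast. By (4) and induction on $t$, a node $(e,t)$ whose pipe leaves such a pool carries at most $F_{i,e}/m$ before scaling. Hence the network is admissible. Let $m\to\infty$. ∎

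## IV. Composite Coding for Interval Problems

### A. The Capacity Region

Message indices are now read modulo $n$.

**Definition 3.** A problem is an *interval problem* if every active server is an interval contained in $[1,n]$, and
$$A_i\cup\{i\}=[i-\alpha_i,\,i+\beta_i]\pmod n$$
for some $\alpha_i,\beta_i\ge0$ with $\alpha_i+\beta_i<n$.

Thus side information may wrap around, but servers may not. The single server $[n]$ is allowed.

**Theorem 3.** For every interval problem, $\mathscr C=\mathscr R_\infty$. This region consists of the tuples $\mathbf R\ge0$ for which there are numbers $S_{a,b}=S_{a+n,b+n}\ge0$, for $a\le b<a+n$, and $S_{I,J}\ge0$, for intervals $I$ contained in active servers $J$, such that
$$R_i\le\sum_{a=i-\alpha_i}^{i}\ \sum_{b=i}^{i+\beta_i}S_{a,b},\qquad i\in[n],\tag{5}$$
$$R_i\le\sum_{b=i}^{i+n-1}S_{i,b}=\sum_{a=i-n+1}^{i}S_{a,i},\qquad i\in[n],\tag{6}$$
$$S_{a,b}=\sum_{J\supseteq[a,b]}S_{[a,b],J}\quad(1\le a\le b\le n),\qquad\sum_{I\subseteq J}S_{I,J}\le C_J.\tag{7}$$

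The LP has $O(n^4)$ variables. Only intervals that do not wrap around are charged to the servers. The balance equation in (6) is what lets the receivers use the wrapping intervals at no further cost.

**Example 1.** Take one server of capacity 1, with $\alpha_i=\alpha\le\beta=\beta_i$ and $\alpha+\beta\le n-2$. Put $s=1/(n-\beta+\alpha)$. Assign $s$ to each interval of length $\beta+1$ and $\alpha s$ to each interval of length $n$. Then (5)–(7) hold with $R_i=(\alpha+1)s$, the symmetric capacity found in [9].

We prove achievability here and the converse in Section V-A.

### B. Span Systems

A *span system* of period $M$ is a family of intervals $[u,v]$ with $0\le v-u\le M$, called spans. It is invariant under translation by $M$, and every integer is the left end of exactly one span and the right end of exactly one span.

Call an interval *short* if it has at most $M$ elements, and let $g(I)$ count the spans contained in it. All intervals with $M$ elements have the same count, denoted $k$. Indeed, sliding $[a,a+M-1]$ one step to the right loses one span and gains one, unless $[a,a+M]$ is a span, in which case nothing changes.

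Identify subsets of $[M]$ with their periodic extensions. A $k$-element set $E\subseteq[M]$ is a *base* if $|E\cap I|\ge g(I)$ for every short $I$.

For adjacent short intervals $I=[u,a]$ and $I'=[a+1,t]$, we have
$$g(I)+g(I')\le\begin{cases}g([u,t]),&t<u+M,\\ k+g([u+M,t]),&t\ge u+M.\end{cases}\tag{8}$$
The first case is immediate, and it is strict if some span in $[u,t]$ lies in neither $I$ nor $I'$. In the second case, $I+M$ and $I'$ cover $[a+1,a+M]$ and intersect in $[u+M,t]$. That case is strict if some span in $[a+1,a+M]$ lies in neither $I+M$ nor $I'$.

Span systems are bounded affine permutations [14], and their bases form positroids [15], [16]. Circular spans also occur in tail-biting trellises [17]. The next lemma is a form of the known bridge construction of positroids; see [18]. We give a proof because the servers need the locality property (i).

**Lemma 1.** For every span system there is an acyclic graph with input nodes $1,\dots,M$ and one output for each span contained in $[M]$, such that:

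(i) the output of $[u,v]$ is reachable only from inputs in $[u,v]$;

(ii) a $k$-element set of inputs can be joined to the outputs by node-disjoint paths if and only if it is a base.

*Proof.* Use induction on $M$, starting from the empty graph, and then on the total length of the spans contained in $[M]$.

Suppose first that $[a,a]$ or $[a,a+M]$ is a span. Delete this span, the position $a$, and their translates. In the first case every base contains $a$. In the second none does, because $g([a+1,a+M-1])=k$. In both cases the bases correspond exactly to those of the smaller system. Add to its graph an input $a$, joined to a new output in the first case and isolated in the second.

Otherwise, the span ending at $1$ starts at or before $0$, and the span ending at $M$ starts after $0$. So for some $a\in[M-1]$ there are spans $[s',a]$ and $[s,a+1]$ with
$$a-M<s'\le0<s\le a.$$
Replace them periodically by $[s,a]$ and $[s',a+1]$. The new system has the same $k$ and smaller total length inside $[M]$. Its counting function exceeds $g$ by one on the translates of $[u,a]$ with $s'<u\le s$, and equals $g$ elsewhere.

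Take the graph of the new system and put $M$ fresh inputs in front. Join each fresh input $u$ to the former input $u$. Also join the fresh input $a+1$ to the former input $a$. Relabel the output of $[s,a]$ as $[s,a+1]$. Every other new span containing $a$ also contains $a+1$, so (i) holds.

When $a+1\in E$ and $a\notin E$, write $E'=(E\setminus\{a+1\})\cup\{a\}$. For (ii), we must show that $E$ is an old base exactly when $E$ or $E'$ is a new base.

Every new base is an old base. Suppose that $E'$ is a new base. Passing to $E$ loses an element only on translates of intervals $[u,a]$ of length less than $M$. If $u\le s$, then
$$|E'\cap[u,a]|=|E'\cap[u,a+1]|\ge g([u,a+1])=g([u,a])+1.$$
If $u>s$, then
$$|E'\cap[u,a]|\ge1+g([u,a-1])=1+g([u,a]).$$
So $E$ is an old base.

Conversely, let $E$ be an old base but not a new one. Then $|E\cap[u,a]|=g([u,a])$ for some $s'<u\le s$. Comparison with $[u,a+1]$ and $[u,a-1]$ gives $a+1\in E$ and $a\notin E$.

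The set $E'$ gains an element wherever the counting function has increased. It can thus fail to be a new base only if $|E\cap[a+1,t]|=g([a+1,t])$ for some $a<t<a+M$. Apply (8) to $[u,a]$ and $[a+1,t]$. It is strict, because of $[s,a+1]$ in the first case and $[s'+M,a+M]$ in the second. Its left side equals $|E\cap[u,t]|$ in the first case and $k+|E\cap[u+M,t]|$ in the second. Both contradict that $E$ is an old base. ∎

**Lemma 2.** Let $P^-,P,P^+,B$ be consecutive, possibly empty intervals of total length $M$. Put $W=P^-\cup P\cup P^+$ and $\bar P=P^+\cup B\cup(P^-+M)$. If an integer $\rho\ge0$ satisfies
$$\rho\le g(W)-g(P^-)-g(P^+),\qquad\rho\le k-g(\bar P),$$
then some base $E$ has $|E\cap P|\ge\rho$ and $|E\cap B|\ge k-g(W)$.

*Proof.* Give every short interval $I$ the weight $g(I)$. Add two special intervals: $P$ with weight $\rho$, and $B$ with weight $k-g(W)$. An empty special interval has weight zero and is omitted.

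We seek $\pi:\mathbb Z\to\mathbb Z$ with $\pi(u+M)=\pi(u)+k$, such that $\pi(v)-\pi(u-1)$ is at least each weight given to $[u,v]$. Its increments then lie in $\{0,1\}$, since every interval of length $M-1$ has weight at least $k-1$. The positions with increment one form the required base.

These are difference constraints on the residues modulo $M$. By the usual cycle criterion, they have an integer solution if every simple closed chain of consecutive intervals, of total length $qM$, has weight at most $qk$. Such a chain uses each special interval at most once.

Repeated use of (8) shows that a chain of ordinary intervals of length $\ell+q'M$, with $0\le\ell\le M$, has weight at most $q'k+g(I)$. Here $I$ has length $\ell$ and the same left end as the chain. This settles closed chains with no special interval. For the others, the weight is at most $(q-1)k$ plus

- $\rho+g(\bar P)$, if only $P$ is used;
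- $k-g(W)+g(W)$, if only $B$ is used;
- $\rho+g(P^+)+k-g(W)+g(P^-)$, if both are used.

Each of these is at most $k$. ∎

### C. Proof of Achievability in Theorem 3

Conditions (5)–(7) define a rational polyhedral cone in the rates, the active capacities, and the variables $S$. By approximation and scaling, it suffices to construct an admissible network from an integer solution.

Let $m_j$ be the common value of the sums in (6) for message $j$, and let $M=\sum_jm_j$. We may assume $M>0$. Divide $[M]$ into consecutive blocks $P_1,\dots,P_n$ of sizes $m_1,\dots,m_n$, and put $P_{j+n}=P_j+M$.

By the equality in (6), there is a span system with exactly $S_{a,b}$ spans starting in $P_a$ and ending in $P_b$. To obtain it, choose single points when $a=b$ and match the remaining ends arbitrarily and periodically.

Take the graph of Lemma 1 with unit rates. For each $j$ with $R_j>0$, add a source of rate $R_j$ that feeds all inputs in $P_j$. Among the outputs arising from an interval $I\subseteq[n]$, assign $S_{I,J}$ to server $J$. By (7) and Lemma 1(i), this is a binning network.

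Fix receiver $i$. Let $P=P_i$. Let $P^-$ and $P^+$ be the unions of the preceding $\alpha_i$ blocks and the following $\beta_i$ blocks. The rest of the period, $B$, consists of the blocks of $B_i$. Then $g(W)-g(P^-)-g(P^+)$ is the right side of (5), and $k-g(\bar P)=m_i$. Lemma 2 therefore gives a base $E$ with $|E\cap P_i|\ge R_i$ and $|E\cap B|\ge k-g(W)$.

The input sets that can be joined to the outputs by disjoint paths are the independent sets of a matroid [19]. Hence each extends to a base, which has at least $g(W)$ elements in $W$. At most $k-g(W)$ disjoint paths therefore start in $B$. By Menger's theorem, some set $Z_i$ of at most $k-g(W)$ nodes blocks $B$, and hence $V(B_i)$.

Now join $E$ to the outputs by disjoint paths. Those starting in $E\cap B$ use up $Z_i$, one node each. Truncate them to start at $Z_i$. Extend $R_i$ of the paths from $E\cap P_i$ back to source $i$. This links $Z_i\cup V_i$, and Theorem 1 gives $\mathbf R\in\mathscr R_\infty$. ∎

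## V. Outer Bounds

### A. Proof of the Converse in Theorem 3

We read the variables $S$ off an arbitrary code. Put $G(K)=I(X(K);Y)/r$ and
$$S_{a,b}=G([a,b])-G([a+1,b])-G([a,b-1])+G([a+1,b-1]).$$
Since the messages are independent, $I(X_a;Y\mid X(K))$ is nondecreasing in $K\not\ni a$. Hence $S_{a,b}\ge0$, and $G$ is superadditive on disjoint sets. For intervals of length at most $n$, telescoping gives
$$\sum_{b=a}^{c}S_{a,b}=\tfrac1rI(X_a;Y\mid X([a+1,c])),\qquad G(I)=\sum_{[a,b]\subseteq I}S_{a,b}.\tag{9}$$

Both sums in (6) equal $I(X_i;Y\mid X([n]\setminus\{i\}))/r$. The sum in (5) equals
$$G(A_i\cup\{i\})-G([i-\alpha_i,i-1])-G([i+1,i+\beta_i]).$$
Each of these is at least $I(X_i;Y\mid X(A_i))/r$. By (1), conditions (5) and (6) hold up to an error that vanishes with $\epsilon$.

For (7), we use conditional independence arising from the servers' limited storage, as do the outer bounds of [5], [7].

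**Lemma 3.** For every family $Q$ of active servers,
$$\tfrac1rH(Y(Q))\le\sum_{[a,b]\subseteq J\text{ for some }J\in Q}S_{a,b}.$$

*Proof.* Expand
$$H(Y(Q))=\sum_{a=1}^nI(X_a;Y(Q)\mid X([a+1,n])).$$
The $a$th term is zero if no server in $Q$ contains $a$. Otherwise, let $c$ be the largest right end of such a server. Let $Q_a$ consist of the servers in $Q$ with left end at most $a$.

The outputs of $Q\setminus Q_a$ are functions of $X([a+1,n])$. Those of $Q_a$ are functions of $X([1,c])$, which is independent of $X([c+1,n])$. So the $a$th term equals
$$I(X_a;Y(Q_a)\mid X([a+1,c]))\le I(X_a;Y\mid X([a+1,c])).$$
Apply (9) and sum over $a$. ∎

Let $\mathcal I$ be any family of intervals in $[n]$. Let $Q$ be the family of active servers that contain no member of $\mathcal I$. Since $G([n])=H(Y)/r$, (9) and Lemma 3 give
$$\sum_{[a,b]\in\mathcal I}S_{a,b}\le\frac{H(Y)-H(Y(Q))}r\le\sum_{J\notin Q}C_J.$$
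This is Hall's condition for distributing each $S_{a,b}$ among the active servers containing $[a,b]$. Hence (7) has a solution.

All variables are bounded by $\sum_JC_J$, so we may pass to a convergent subsequence as $\epsilon\to0$. Every achievable tuple thus lies in the closed region (5)–(7). This completes the proof of Theorem 3. ∎

### B. An Outer Bound for $L$ Layers

We return to arbitrary problems. A *clique* is a set of receivers each of which knows the messages of all the others. Let $\omega$ be the largest size of a clique.

**Theorem 4.** For every finite $L$, every $\mathbf R\in\mathscr R_L$ satisfies
$$\min_iR_i\le9\,\omega\,n^{-1/(L+1)}\sum_JC_J.$$

*Proof.* By Theorem 1, consider an admissible network. Scale it so that $\min_iR_i=1$, and put $C=\sum_JC_J$. Since $D_i$ is linked, $c(Z_i)+1\le C$.

Choose $i$ uniformly. Then choose a path $P$ from $V_i$ with probability proportional to its weight in the flow linking $D_i$. This path avoids $Z_i$, and $\mathsf P\{v\in P\mid i\}\le c_v$. Define
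$$\ell(v)=\frac{n\,\mathsf P\{v\in P\}}{c_v},\qquad d(v)=|\{j:v\in Z_j\}|.$$
Write $P=(v_0,\dots,v_m)$, where $m\le L$. Summing over all nodes, and then over the outputs, gives
$$\mathsf E\sum_{v\in P}\frac{d(v)}{\ell(v)}\le\frac1n\sum_jc(Z_j)\le C,\qquad\mathsf E\frac n{\ell(v_m)}\le C.\tag{10}$$

For $v\in P$, let $\tau(P,v)=1+2\sum_ud(u)$, where $u$ ranges over the nodes before $v$ on $P$. We claim that, for $t>0$,
$$\mathsf P\{\tau(P,v)\le t\mid v\in P\}\le\omega t/\ell(v).\tag{11}$$
Put $y_i=\mathsf P\{v\in P,\ \tau(P,v)\le t\mid i\}/c_v\in[0,1]$ and $y=\sum_iy_i$. The left side of (11) is $y/\ell(v)$.

If $y_i>0$, fix a path of receiver $i$ through $v$ with $\tau\le t$. Suppose that $y_j>0$ and $i\in B_j$. There is a path from $v$ to an output that avoids $Z_j$. Since $Z_j$ blocks $V_i$, the fixed path meets $Z_j$ before $v$. So there are at most $(t-1)/2$ such receivers $j$.

The Motzkin–Straus theorem [20] says that $\sum y_iy_j\ge y^2/\omega$, where the sum is over the ordered pairs that are equal or do not form a clique. Therefore
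$$\frac{y^2}{\omega}\le\sum_iy_i\Big(y_i+2\sum_{j:\,i\in B_j}y_j\Big)\le yt,$$
which proves (11).

Let $\Lambda(P,v)=\max\{0,\ln(\ell(v)/(\omega\tau(P,v)))\}$. By (11), its conditional mean given $v\in P$ is at most 1. Hence $\mathsf E\sum_{v\in P}\Lambda(P,v)\le L+1$.

Abbreviate the values at $v_s$ by $\tau_s$ and $\Lambda_s$. Then $\tau_0=1$, $\ell(v_s)\le\omega\tau_se^{\Lambda_s}$, and
$$\tau_{s+1}=\tau_s+2d(v_s)\le\tau_se^{\Lambda_s}\Big(1+2\omega\frac{d(v_s)}{\ell(v_s)}\Big).$$
It follows that
$$n\le\frac n{\ell(v_m)}\,\omega\,e^{\sum_s\Lambda_s}\Big(1+2\omega\sum_{v\in P}\frac{d(v)}{\ell(v)}\Big)^L.$$
Take logarithms and expectations. Jensen's inequality and (10) yield
$$n\le C\omega e^{L+1}(1+2\omega C)^L\le(3e\,\omega C)^{L+1}.$$
Since $3e<9$, the theorem follows. ∎

## VI. The Gain from Additional Layers

For every fixed $L$, the exponent in Theorem 4 is attained. This separates all depths.

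**Theorem 5.** Let $L\ge1$ and $a\ge2$ be integers, and let $n=a^{L+1}$. There is an $n$-message problem with one server of capacity 1 for which $\mathscr R_L$ contains the symmetric rate
$$n^{-1/(L+1)}/(L+1),$$
while for every $L'\ge1$, each symmetric rate in $\mathscr R_{L'}$ is at most
$$9\big(4(L+1)^2\ln n\big)^{L+1}\,n^{-1/(L'+1)}.$$

*Proof.* Index the messages by strings $i=(i_0,\dots,i_L)\in[a]^{L+1}$. For each $i$ and $m$, form $F_m(i)\subseteq[a]\setminus\{i_m\}$ by including each element independently with probability $1/(L+1)$. If $j$ first differs from $i$ in coordinate $s$, put $j\in B_i$ exactly when
$$j_s\in F_s(i)\quad\text{and}\quad j_m\notin F_m(i)\ \text{ for all }m>s.$$

Create a unit-rate node for each nonempty prefix. The full strings are sources, and the prefixes of length one are outputs. For $m\ge1$, the prefix $(j_0,\dots,j_m)$ feeds both $(j_0,\dots,j_{m-1})$ and a further unit-rate output $z_{m,j_m}$. The depth is $L$, and there are $(L+1)a$ outputs.

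Let $Z_i$ consist of

- the prefixes $(i_0,\dots,i_{m-1},b)$ with $0\le m\le L$ and $b\in F_m(i)$;
- the outputs $z_{m,b}$ with $1\le m\le L$ and $b\notin F_m(i)$.

A path from $j\in B_i$ either reaches $(j_0,\dots,j_s)$ or exits earlier at some $z_{m,j_m}$ with $m>s$. So $Z_i$ blocks $V(B_i)$.

To link $D_i$, route message $i$ along its own prefixes. Route each non-output prefix in $Z_i$ to the output $z_{m,b}$ that it feeds. These paths are disjoint and avoid the outputs in $Z_i$. The network is admissible, and scaling gives the stated rate.

It remains to bound $\omega$. Call a set of strings a *sunflower* if, in each coordinate, its members are all equal or all distinct. Within a sunflower, the events $\{j\in B_i\}$ depend on disjoint sets of random choices. Each has probability at least
$$\frac1{L+1}\Big(1-\frac1{L+1}\Big)^L\ge\frac1{e(L+1)}.$$

Put $\kappa=1+\lceil3(L+1)\ln n\rceil$. A given sunflower of size $\kappa$ is a clique with probability at most $\exp(-\kappa(\kappa-1)/(e(L+1)))<n^{-\kappa}$. For some choice of the sets $F_m(i)$, therefore, none is a clique.

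By the Erdős–Rado lemma [21], every set of more than $(L+1)!\,(\kappa-1)^{L+1}$ strings contains a sunflower of size $\kappa$. Hence $\omega\le(4(L+1)^2\ln n)^{L+1}$. Apply Theorem 4. ∎

For fixed $L\ge2$ and $a\to\infty$, the gain of $L$ layers over $L-1$ is at least $n^{1/(L(L+1))-o(1)}$. For $a=2^{L+1}$ and $L\to\infty$, the achieved rate is $n^{-o(1)}$. On these problems the composite coding schemes of [3]–[7] achieve at most $n^{-1/3+o(1)}$, and the three-layer scheme [8] at most $n^{-1/4+o(1)}$.

Two questions remain open here. We do not know how many layers interval problems require. We also do not know their capacity region when the servers may wrap around, since Lemma 3 uses the linear order of the servers.
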